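# Barely Observing Actions in Global Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** We examine the regime change game of Grafenhofer and Kuhle (2021), with a flat prior and independent normal private signals over the fundamental and over the aggregate attack. They derive multiple equilibria from precise signals over actions. We show that high precision is not needed. Fix the cost of attacking, and let the precision $\alpha_y$ of the signal over actions be positive and sufficiently small. We compute a critical value $\sigma^*=\alpha_y^{2+o(1)}$ for the standard deviation $\sigma_x$ of the signal over the fundamental. It is exact up to a factor that tends to one as $\alpha_y\to0$. Above it, the equilibrium is unique among all measurable attack functions. Below it, there are multiple equilibria, and their number grows at least in proportion to $1/\sigma_x$. The regime's fate remains indeterminate on a set of fundamentals whose measure does not vanish as $\sigma_x\to0$.

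> *"We have reached the third degree where we devote our intelligences to anticipating what average opinion expects the average opinion to be."* (J. M. Keynes, *The General Theory*, Chapter 12)

## 1 Introduction

In a global game, precise private information over the fundamental selects one equilibrium (Carlsson and van Damme, 1993; Morris and Shin, 1998). Grafenhofer and Kuhle (2021), henceforth GK, give each agent a second private signal, which measures the size of the current attack. Their main result, Proposition 4, yields a continuum of equilibria when this signal is precise enough. With normal errors, its conditions force $\Phi(\sqrt{\alpha_y}/2)>2/3$, so it does not apply when the precision $\alpha_y$ is small. For that case GK state that the equilibrium is unique, but they prove uniqueness only in the benchmark without signals over actions.

The present paper treats small positive $\alpha_y$, assuming normal errors, a flat prior and a fixed cost of attacking. We find that multiplicity extends to arbitrarily imprecise signals over actions, and we locate its boundary. The equilibrium is unique if the noise $\sigma_x$ in the signal over the fundamental exceeds an explicit level $\sigma^*(\alpha_y)$, and it is not unique if $\sigma_x$ falls short of that level. Both statements hold with a relative margin that vanishes as $\alpha_y\to0$. When the cost of attacking is one half, the boundary is
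$$\alpha_x\alpha_y^4\sim 2^{23}/\pi,\qquad \alpha_x:=1/\sigma_x^2 .$$

The order of limits therefore matters. For given $\sigma_x$, sufficiently poor information over actions ensures uniqueness, which proves GK's statement in this sense. For given small $\alpha_y>0$, uniqueness fails in the usual global games limit $\sigma_x\to0$.

*Interpretation:* The new equilibria differ from those of GK, in which the attack jumps at a threshold. Here the attack is a smooth function of the fundamental, and intervals of collapse alternate with intervals of survival. Suppose that depositors expect some slightly stronger banks to fail. Queues then lengthen at banks of intermediate strength, which survive. A long queue becomes weaker evidence of failure, and on balance this discourages withdrawals at weaker banks. A stronger bank can thus face a larger run than a weaker one.

*Related literature:* The closest papers are GK and its predecessor, Grafenhofer and Kuhle (2019). The model and the equilibrium concept are theirs. Angeletos and Werning (2006) also find that small noise over the fundamental produces multiplicity when actions are observed. Their signal over actions is public, whereas all signals here are private. Dasgupta (2007) studies private signals over actions taken in an earlier period, and Gaballo (2012) obtains multiplicity from private signals over an endogenous aggregate in a macroeconomic model. More recently, Kuhle (2026) studies noisy observation of planned actions in two-player games, and Lukyanov and Yosifov (2026) obtain multiple cutoff equilibria by adding a defender to the regime change game. We know of no earlier uniqueness or multiplicity theorem for GK's two-signal game with small positive $\alpha_y$.

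We borrow one idea from the study of pattern formation: a solution with several interfaces can be found from equations for the interfaces' positions. See Amari (1977) and Carr and Pego (1989), and see Laing et al. (2002) for the role of interactions that change sign. We use no theorem from these papers. Here the interaction arises from Bayesian updating, and it has to be computed.

*Organization:* Section 2 describes the game and two cases in which uniqueness holds. Section 3 states the main results, and Section 4 discusses their scope. The appendices contain the proofs.

## 2 Model

A unit mass of agents decide whether to attack a regime of strength $\theta$. The regime collapses if the mass $A$ of attackers satisfies $A\ge\theta$. An attacker pays $c\in(0,1)$ and receives one if the regime collapses. Abstaining pays zero. The prior over $\theta$ is Lebesgue measure on $\mathbf R$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

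**Definition 1.** An *equilibrium* is a Borel function $A:\mathbf R\to[0,1]$ with the following property. Let agents use $A(\cdot)$ and Bayes' formula to compute the probability of collapse, and let them attack when it is at least $c$. Then, for every $\theta$, an agent whose signals are generated by $(\theta,A(\theta))$ attacks with probability $A(\theta)$.

The *collapse set* of an equilibrium is $\{\theta:A(\theta)\ge\theta\}$. In a *threshold equilibrium*, this set is a half-line $(-\infty,\theta^*]$.

### 2.1 The Benchmark: No Signal over Actions

Suppose that agents only see $x_i=\theta+\sigma_x\epsilon_i$, with standard normal $\epsilon_i$. The equilibrium is then unique for every $\sigma_x$, and its threshold is $1-c$. See Morris and Shin (1998, 2004) and GK, Section 2.1.

### 2.2 One Signal over the Net Attack

Suppose that agents only see $z_i=A-\theta+\alpha_z^{-1/2}\epsilon_i$. GK's Proposition 2 gives multiplicity for $\alpha_z>2\pi$. We add the converse.

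**Proposition 1.** *If $0<\alpha_z\le2\pi$, the one-signal game has exactly one equilibrium.*

*Proof.* Put $W=A(\theta)-\theta$. Given $z$, the odds of collapse are the ratio of the integrals of $e^{\alpha_z(zW-W^2/2)}\,d\theta$ over $\{W\ge0\}$ and over $\{W<0\}$. This ratio increases strictly from $0$ to $\infty$ in $z$. Hence agents attack above some cutoff $z^*$.

Let $F(u)=\Phi(\sqrt{\alpha_z}u)$, $f=F'$ and $u=W-z^*$. Aggregation requires $A=F(u)$ and $\theta=F(u)-u-z^*$. Since $f<1$ except possibly at zero, these equations determine $A(\cdot)$ from $z^*$. After a change of variables, indifference at $z^*$ reads
$$\int_{-z^*}^\infty f(1-f)\,du=c\int_{-\infty}^{\infty}f(1-f)\,du .$$
Exactly one $z^*$ solves this equation. ∎

In both cases, poor information over actions suffices for uniqueness. This changes when the two precisions can vary separately.

## 3 Separate Signals, with Imprecise Information over Actions

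Agent $i$ now observes
$$x_i=\theta+\sigma_x\epsilon_i^x,\qquad y_i=A+\alpha_y^{-1/2}\epsilon_i^y,$$
where the errors are independent and standard normal. For $\alpha_y<1$, define
$$L=\Phi^{-1}(1-c),\qquad \bar c=\max\{c,1-c\},\qquad \ell=2\sqrt{\log(1/\alpha_y)},$$
$$\sigma^*=\frac{\pi}{32}\,\bar c^{\,4}(1-\bar c)^2\,\phi(L)\;\alpha_y^2\,e^{-|L|\ell}.$$

**Proposition 2 (Main result).** *Fix $c,\varepsilon\in(0,1)$. There is $\bar\alpha>0$ such that the following holds for all $\alpha_y\in(0,\bar\alpha)$ and all $\sigma_x>0$.*

1. *There is exactly one threshold equilibrium. Its threshold $\theta^*$ does not depend on $\sigma_x$.*
2. *If $\sigma_x\ge(1+\varepsilon)\sigma^*$, there is no other equilibrium.*
3. *For every integer $n\ge1$ with $n\sigma_x\le(1-\varepsilon)\sigma^*$, there is an equilibrium with collapse set*
$$(-\infty,\theta_1]\cup[\theta_2,\theta_3]\cup\dots\cup[\theta_{2n},\theta_{2n+1}],\qquad |\theta_{i+1}-\theta_i-\ell\sigma_x|\le\varepsilon\sigma_x .$$

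*In particular, there are at least $1+\lfloor(1-\varepsilon)\sigma^*/\sigma_x\rfloor$ equilibria.*

*Proof.* See Appendix D. ∎

The intervals in part 3 shrink with $\sigma_x$, but their number can grow at the same rate. The indeterminacy therefore persists in the limit. To measure it, let $\mathcal D(\sigma_x,\alpha_y)$ be the supremum, over pairs of equilibria, of the Lebesgue measure of the symmetric difference of their collapse sets.

**Proposition 3.** *Fix $c,\varepsilon\in(0,1)$. For all sufficiently small $\alpha_y>0$,*
$$(1-\varepsilon)\,\ell\sigma^*\le\liminf_{\sigma_x\to0}\mathcal D(\sigma_x,\alpha_y)\le\sup_{\sigma_x>0}\mathcal D(\sigma_x,\alpha_y)\le(1+\varepsilon)\big(1+e^{2|L|\ell}\big)\ell\sigma^* .$$
*Both bounds are $\alpha_y^{2+o(1)}$ as $\alpha_y\to0$.*

*Proof.* See Appendix E. ∎

The proofs compare two effects. Consider a point at which collapse gives way to survival, and add a second interval of collapse that begins $d$ standard deviations to its right.

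The *direct effect* raises the attack at the first point by roughly $e^{-d^2/2}$, because collapse has become more likely.

The *inference effect* works through the states halfway between, where the attack rises although the regime survives. This discourages agents with a high $y_i$ and encourages agents with a low $y_i$. The two responses cancel to first order. However, marginal agents with a high $y_i$ have a higher $x_i$, so they put more weight on the intermediate states. On balance the attack falls, by roughly $\alpha_ye^{-d^2/4}$.

The inference effect decays more slowly, and it overtakes the direct effect near $d=\ell$. Its largest excess is $\alpha_y^{2+o(1)}$. Equilibrium requires $A(\theta_{i+1})-A(\theta_i)=\theta_{i+1}-\theta_i\approx\ell\sigma_x$, and the excess must supply this difference. That comparison determines $\sigma^*$.

**Example 1.** Let $c=1/2$. Then $\sigma^*=\sqrt{2\pi}\,\alpha_y^2/4096$. Let $\alpha_y\to0$, holding $\alpha_x\alpha_y^4$ constant. The equilibrium is eventually unique if the constant is below $2^{23}/\pi$. There are eventually multiple equilibria if it is above $2^{23}/\pi$.

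## 4 Discussion

In the normal model, the global games selection is not exactly robust to private observation of actions. Every sufficiently weak signal over the attack produces many equilibria once the fundamental is observed precisely enough. An analysis confined to threshold equilibria would miss them all. The selection is approximately robust, since Proposition 3 bounds the measure of the disputed fundamentals by $\alpha_y^{2+o(1)}$, uniformly in $\sigma_x$.

Our results are asymptotic in $\alpha_y$, and we give no numerical value for $\bar\alpha$. We make no claim about the stability of the new equilibria under iterated best responses. GK's multiplicity result covers large $\alpha_y$, and ours covers small $\alpha_y$. Whether small $\sigma_x$ also yields multiplicity at every intermediate $\alpha_y$ remains open.

## Appendix A: Attack Profiles

Write $\sigma=\sigma_x$, $\beta=\sqrt{\alpha_y}$ and $\lambda=\log(1/\beta)$. Then $\ell=\sqrt{8\lambda}$ and $e^{-\ell^2/4}=\beta^2$. Let $R=\kappa\sqrt\lambda$ for a fixed $\kappa\in(0,1]$.

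Throughout, $\beta$ is small. The positive constants $C$ and $\eta$ depend only on $c,\varepsilon,\kappa$, and may change from line to line. All $o(\cdot)$ and $O(\cdot)$ terms refer to $\beta\to0$. They are uniform in $\sigma$, in $n$, in the sets considered, and in all variables within their stated ranges.

We use the state $s=\theta/\sigma$ and the signals $x=x_i/\sigma$ and $v=\beta y_i$. Put
$$E(v,b)=\frac{\phi(v-\beta b)}{\phi(v)}=e^{\beta vb-\beta^2b^2/2}.$$
For a Borel set $S$ and a Borel function $a:\mathbf R\to[0,1]$, let $w=\mathbf 1_S-c$ and define
$$U(x,v)=\int w(s)\phi(x-s)E(v,a(s))\,ds,\qquad\Gamma=\{U\ge0\},$$
$$H(s,b)=\iint_\Gamma\phi(x-s)\phi(v-\beta b)\,dx\,dv .$$
An agent who expects the attack $a$, and collapse on $S$, attacks exactly when $(x,v)\in\Gamma$.

Call $a$ a *profile* for $S$ if $a(s)=H(s,a(s))$ for all $s$. Then $A$ is an equilibrium if and only if $a(s)=A(\sigma s)$ is a profile for $S=\{s:a(s)\ge\sigma s\}$. A *switch* is a point at which an interval in $S$ meets an interval in $S^c$. Changing $S$ at finitely many points does not affect its profiles.

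When we compare two sets with profiles, $(S,a)$ and $(\tilde S,\tilde a)$, we write
$$\Delta=a-\tilde a,\qquad h=\mathbf 1_S-\mathbf 1_{\tilde S},\qquad d\nu=(\mathbf 1_\Gamma-\mathbf 1_{\tilde\Gamma})\,\phi(v)\,dx\,dv .$$
The definition of $U$ gives
$$|U-\tilde U|(x,v)\le e^{\beta|v|}\,\big[\phi*\big(|h|+\beta(1+|v|)|\Delta|\big)\big](x).\tag{1}$$

**Lemma 1.**

1. *Every $S$ has a profile. Every profile is real analytic, with $a'=H_s/(1-H_b)$ and $|a'|\le1$.*
2. *Translations and reflections of $s$ preserve profiles. If $a$ is a profile for $S$ at cost $c$, then $1-a$ is a profile for $S^c$ at cost $1-c$. We call this last symmetry the exchange.*
3. *For a function $\mu=1+O(\beta)$,*
$$\Delta(s)=\mu(s)\int\phi(x-s)E(v,a(s))\,d\nu(x,v).\tag{2}$$

*Proof.* The function $U(\cdot,v)$ is the Gaussian convolution of a bounded function that vanishes nowhere. It is therefore analytic and not identically zero. Hence $\{U=0\}$ is a null set.

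We have $|H_s|\le\phi(0)<0.4$ and $|H_b|\le0.4\beta$. So $a\mapsto H(\cdot,a(\cdot))$, with $H$ computed from $(S,a)$, maps the 1-Lipschitz functions $\mathbf R\to[0,1]$ into themselves. This set is convex, and it is compact under locally uniform convergence. The map is continuous by dominated convergence, since $\{U=0\}$ is null. The Schauder–Tychonoff theorem gives a profile.

For any profile, $a(s)$ is the unique fixed point of the contraction $H(s,\cdot)$. As $H$ is analytic, the implicit function theorem completes part 1.

Part 2 is a change of variables, with $v\mapsto\beta-v$ in the exchange. Ties do not matter because $\{U=0\}$ is null.

For part 3, write $\Delta=[H(s,a)-\tilde H(s,a)]+[\tilde H(s,a)-\tilde H(s,\tilde a)]$. The first bracket is the integral in (2). The second is $O(\beta)\Delta$. ∎

**Lemma 2.** *Let $\chi=c(1-c)/(2\phi(L))$. There is a constant $C_0>|L|+1$ such that the following holds for every $S$, every profile, and all $|v|\le\lambda$.*

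1. *If $w$ is constant on $(x-C_0,x+C_0)$, then $U(x,v)$ has the sign of $w(x)$, and $|U(x,v)|\ge1/C$.*
2. *Suppose $S\cap(-R,R)=(-R,0]$. On $[-C_0,C_0]$ we have $U_x=-\phi(x)+O(\beta^\eta)$, and $U(\cdot,v)$ has a single zero $k(v)$, which we call the cutoff. It satisfies*
$$k(v)=L+O(\beta^\eta),\qquad k'(v)=\beta(\chi+o(1)).$$
*For $|s|\le R/2$, we have $a(s)=\Phi(L-s)+o(1)$ and $a'(s)=-\phi(L-s)+o(1)$.*

*Proof.* For $|v|\le\lambda$ we have $E=1+O(\beta\lambda)$. Hence
$$U=\phi*w+O(\beta\lambda),\quad U_x=\phi'*w+O(\beta\lambda),\quad U_{xx}=O(1),\quad U_{xv}=O(\beta).\tag{3}$$
Part 1 follows once $2\Phi(-C_0)<\min\{c,1-c\}/2$.

In part 2, (3) gives $U=\Phi(-x)-c+O(\beta^\eta)$ on $[-C_0,C_0]$, and the stated formula for $U_x$. This locates $k(v)$. Together with part 1, it shows that $\Gamma=\{x\le k(v)\}$ in the region $|x|\le R-C_0$, $|v|\le\lambda$. Inserting this into $H$ and $H_s$ gives the formulas for $a$ and $a'$.

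Finally, $k'=-U_v/U_x$. The substitution $u=\Phi(L-s)$ yields
$$\frac{U_v(k(v),v)}{\beta}=\int_{1-c}^1u\,du-c\int_0^1u\,du+o(1)=\frac{c(1-c)}2+o(1).\qquad∎$$

By reflection, a switch at $t$ with $S$ on its right has the cutoff $t-L+O(\beta^\eta)$, and agents attack to the right of that cutoff.

## Appendix B: The Interaction between Switches

The next lemma computes how distant changes affect the attack at a switch. Let $\psi(u)=e^{-u^2/4}/(2\sqrt\pi)$, so that $\psi=\phi*\phi$. Let
$$B=[-R/2,R/2]\times[-\lambda,\lambda],\qquad\Omega(x)=Ce^{C|x|}\big(e^{-x^2/2}+\beta^2e^{-x^2/4}\big).$$

**Lemma 3.** *Suppose that $S$ and $\tilde S$ both meet $(-R,R)$ in $(-R,0]$. There are functions $P$ and $K$, which depend on the two sets and profiles, such that*
$$\Delta(0)=\int Ph\,ds+\int_{B^c}K\,d\nu,\qquad|P(x)|\le\Omega(x),\qquad|K(x,v)|\le e^{\beta|v|}\Omega(x).\tag{4}$$
*For $R/2\le x\le\lambda$, we have $P(x)=(1+o(1))\phi(x-L)$. If in addition $|v|\le\lambda$ and $\tilde S\cap(0,3x/5)=\emptyset$, then*
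$$K(x,v)=(1+o(1))\,\phi(x)-(1+o(1))\,c\chi\beta^2\,\frac{x-L}2\,\psi(x-L).\tag{5}$$

*Proof.* We proceed in four steps.

*1.) The cutoffs.* Let $\xi=k-\tilde k$ and $\|\xi\|=\int_{-\lambda}^\lambda|\xi|\phi\,dv$. Let $D(v)$ be the mean of $-\tilde U_x(\cdot,v)$ between the two cutoffs. Since $U(k,v)=\tilde U(\tilde k,v)=0$, we have $D\xi=(U-\tilde U)(k,v)$. That is,
$$D(v)\xi(v)=\int h(s)\phi(k(v)-s)E(v,a(s))\,ds+\beta\int\tilde w(s)\phi(k(v)-s)\zeta(v,s)\Delta(s)\,ds.\tag{6}$$
Here $\zeta(v,s)$ is the mean of $(v-\beta b)E(v,b)$ over $b$ between $\tilde a(s)$ and $a(s)$. Thus $\zeta=v+O(\beta(1+v^2))$. By Lemma 2, $D=\phi(L)+o(1)$.

Split (2) as $\Delta=\Delta_{\rm in}+\Delta_{\rm out}$, integrating over $B$ and $B^c$ respectively. Inside $B$, the two attack sets differ only between the cutoffs. Hence $|\Delta_{\rm in}|\le C\|\xi\|$.

Put $\phi^*(s)=\sup_{|v|\le\lambda}\phi(k(v)-s)$. Integrate the absolute value of (6) against $\phi(v)$, and absorb the term $C\beta\|\xi\|$ on the left. This gives
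$$\|\xi\|\le C\int\phi^*|h|+C\beta\int\phi^*|\Delta_{\rm out}|.\tag{7}$$

*2.) Their effect at zero.* Let $\bar\phi(v)$ be the mean of $\phi$ between the cutoffs, and put
$$Q(v)=\mu(0)\bar\phi(v)E(v,a(0))/D(v).$$
Lemma 2 and (3) give $Q=1+o(1)$ and $Q'=O(\beta)$. By (2), $\Delta_{\rm in}(0)=\int_{-\lambda}^\lambda QD\xi\,\phi\,dv$. Substituting (6), we obtain
$$\Delta_{\rm in}(0)=\int P_0h+\int M_0\Delta,$$
where
$$P_0(s)=\int_{-\lambda}^\lambda Q(v)\phi(k(v)-s)E(v,a(s))\phi(v)\,dv,$$
$$M_0(s)=\beta\tilde w(s)\int_{-\lambda}^\lambda Q(v)\phi(k(v)-s)\zeta(v,s)\phi(v)\,dv.$$

For $|s|\le2\lambda$ we have $\phi(k(v)-s)=(1+o(1))\phi(s-L)$, and
$$\partial_v\big[Q(v)\phi(k(v)-s)\big]=\beta\phi(s-L)\big[(\chi+o(1))(s-L)+O(1)\big].$$
Now use $\zeta=v+O(\beta(1+v^2))$ and the mean value theorem, together with $\int_{-\lambda}^\lambda v\phi=0$ and $\int_{-\lambda}^\lambda v^2\phi=1-o(1)$. For $|s|\le2\lambda$ this yields
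$$P_0(s)=(1+o(1))\phi(s-L),\qquad M_0(s)=\beta^2\tilde w(s)\phi(s-L)\big[(\chi+o(1))(s-L)+O(1)\big].\tag{8}$$
For all $s$, the same computation gives
$$\phi^*(s)+|P_0(s)|+\beta^{-2}|M_0(s)|\le Ce^{C|s|-s^2/2}.\tag{9}$$

*3.) Feedback.* By (7) and (9),
$$\Big|\int M_0\Delta_{\rm in}\Big|\le C\beta^2\int\phi^*|h|+C\beta^3\int\phi^*|\Delta_{\rm out}|.$$
We can therefore write $\Delta_{\rm in}(0)=\int Ph+\int M\Delta_{\rm out}$, with $|P-P_0|\le C\beta^2\phi^*$ and $|M-M_0|\le C\beta^3\phi^*$. The functions $P$ and $M$ still satisfy (8) and (9).

*4.) The kernel.* Add $\Delta_{\rm out}(0)$ and apply Fubini's theorem. This gives the identity in (4), with
$$K(x,v)=\mu(0)E(v,a(0))\phi(x)+\int M(s)\mu(s)E(v,a(s))\phi(x-s)\,ds.$$
The bounds in (4) follow from (9).

For (5), note that $\phi(s-L)\phi(x-s)$ equals $\psi(x-L)$ times the normal density in $s$ with mean $(x+L)/2$ and variance $1/2$. Since $x\ge R/2\to\infty$, the ratio $2(s-L)/(x-L)$ tends to one in mean square under this density. Moreover, $\tilde w(s)=-c$ with probability $1-o(1)$. The states $|s|>2\lambda$ contribute at most $C\beta^2e^{C\lambda-2\lambda^2}=o(\beta^2\psi(x-L))$. Hence (8) gives (5). ∎

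We now name the two effects of Section 3. The index $j=0$ refers to an interval of survival of length $d$, and $j=1$ to an interval of collapse. Put $(c_0,L_0)=(c,L)$ and $(c_1,L_1)=(1-c,-L)$, and define
$$T_j(d)=2\Phi(L_j-d),\qquad G_j(d)=c_j\chi\beta^2\psi(d-2L_j),$$
$$r_j(d)=\frac{2\sqrt2\,e^{L^2/2-d^2/4}}{c_j\chi\beta^2\ell},\qquad m_j=\frac\pi{32}c_j^4(1-c_j)^2\phi(L)\,\beta^4\ell\,e^{\ell L_j}.$$
The exchange interchanges the two indices. We have $m_j=\beta^{4+o(1)}$ and, for small $\beta$,
$$m:=\min\{m_0,m_1\}=\ell\sigma^*.$$
Substitution and the normal tail formula give, for $d\ge R$,
$$G_j=4m_jr_j\,e^{(d-\ell)L_j},\qquad T_j=(1+o(1))\,G_j\,r_j\,\ell/d.\tag{10}$$
If $r_j(d)\in[1/8,2]$, then $d^2=\ell^2-4\log\ell+O(1)$. In that range, therefore,
$$\ell-o(1)\le d\le\ell,\qquad G_j=(4+o(1))m_jr_j,\qquad T_j=(4+o(1))m_jr_j^2.\tag{11}$$

**Lemma 4.** *Let $d\ge R$ and $(1-o(1))\ell\le d'\le\infty$. Suppose that $S$ and $\tilde S$ both meet $(-d'-R,d)$ in $(-d',0]$. Suppose also that $S\supset(d,d+R)$ and $\tilde S\cap(0,\infty)=\emptyset$. Then $J:=\tilde a(0)-a(0)$ has the following properties.*

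1. *$J\le(1+o(1))m_0$.*
2. *If $J\ge-2(m_0+m_1)$, then $d\ge(1-o(1))\ell$.*
3. *If $r=r_0(d)\in[1/8,2]$, then $J=m_0\,(4r(1-r)+o(1))$.*

*If the hypotheses hold for $S^c$ and $\tilde S^c$ instead, the conclusions hold for $J=a(0)-\tilde a(0)$, with the indices $0$ and $1$ interchanged.*

*Proof.* We first use (4) to show that
$$J=(1+o(1))G_0(d)-(1+o(1))T_0(d)+o(m).\tag{12}$$
Any term of size $O(\beta^{4+\eta})$ is $o(m)$. This covers the region $|v|>\lambda$.

Consider the left half-line. By Lemma 2, the rest of $\nu$ there is carried by a strip of width $O(\beta^\eta)$ around $x=-d'-L$, and by the region $x\le-d'-R+C_0$. That region also carries $h$. On the strip, $\Omega\le\beta^{4-o(1)}$. In the region, $|x|\ge(1+\kappa/4)\ell$, so $\Omega$ integrates to $O(\beta^{4+\eta})$. The left half-line thus contributes $o(m)$.

Consider the right half-line. If $d\ge2\ell$, its contribution is $o(m)$, and so are $G_0(d)$ and $T_0(d)$. Let $d<2\ell$. On $[R/2,d+R/2]$, the function $h$ is the indicator of $s>d$. By Lemma 2, $\mathbf 1_\Gamma-\mathbf 1_{\tilde\Gamma}$ is there the indicator of $x\ge d-L+O(\beta^\eta)$. Formula (5) applies in this range.

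Beyond $d+R/2$, the integral of $\Omega$ is at most $e^{Cd-dR/4}(G_0+T_0)=o(G_0+T_0)$. Shifting an endpoint by $O(\beta^\eta)$ changes each of the following integrals by a factor $1+o(1)$:
$$\int_d^\infty\phi(s-L)\,ds+\int_{d-L}^\infty\phi(x)\,dx=T_0(d),\qquad c\chi\beta^2\int_{d-L}^\infty\frac{x-L}2\,\psi(x-L)\,dx=G_0(d).$$
This proves (12).

Part 3 follows from (11), and it gives part 1 for $r\in[1/8,2]$. If $r>2$, then $d\le\ell$ and (10) gives $T_0\ge(2-o(1))G_0$, so $J\le o(m)$. If $r<1/8$, then $G_0\le(1/2+o(1))m_0$, because $G_0$ is decreasing. This proves part 1.

For part 2, fix $\delta>0$ and suppose that $d\le(1-\delta)\ell$. Then $T_0/G_0\to\infty$ and $T_0\ge\beta^{4(1-\delta)^2+o(1)}$. Hence $J<-2(m_0+m_1)$ for small $\beta$.

The last statement follows from the exchange. ∎

## Appendix C: Sets with Many Switches

To let $\sigma\to0$ at fixed $\beta$, we need estimates that do not depend on the number of switches. Call $S$ *regular* if its boundary is a finite, nonempty set of switches that are at least $\sqrt\lambda$ apart. Let $\rho(s)$ be the distance from $s$ to the nearest switch, counted as positive in $S$ and negative outside. For a regular set, Lemma 2 with $\kappa=1$ gives
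$$a(s)=\Phi(L+\rho(s))+o(1)\quad\text{uniformly in }s.\tag{13}$$

**Lemma 5.** *Let $S$ and $\tilde S$ be regular, and let $\gamma=0.9\sqrt\lambda$. For all $x$ and $s$,*
$$\int_{|v|>\lambda}|\mathbf 1_\Gamma-\mathbf 1_{\tilde\Gamma}|(x,v)\,e^{\beta|v|}\phi(v)\,dv\le\beta^{10}\,[\phi*(|h|+|\Delta|)](x),\tag{14}$$
$$\sup|\Delta|\le C\int|h|,\qquad|\Delta(s)|\le\beta^{-0.82}\int e^{-\gamma|s-u|}|h(u)|\,du.\tag{15}$$
*In particular, a regular set has exactly one profile, and this profile depends continuously on the positions of the switches.*

*Proof.* *1.) A higher $v$ always makes collapse more likely.* Let $\Lambda(x,v)$ be the posterior log odds of $S$. We claim that $\Lambda_v\ge\beta/C$ everywhere.

Let $\pi_1$ and $\pi_0$ be the law $\mathcal N(x,1)$ conditioned on $S$ and on $S^c$. Let $b_j(\tau)$ be the mean of $a$ under $\pi_j$ reweighted by $e^{\tau a}$. It is nondecreasing in $\tau$. With $\tau=\beta v$, we have
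$$\Lambda_v=\beta\big(b_1(\tau)-b_0(\tau)+O(\beta^2)\big).$$
By (13), $b_1\ge\Phi(L)-o(1)$ and $b_0\le\Phi(L)+o(1)$. It suffices to improve one of these two bounds by a constant. The exchange, combined with $\tau\mapsto-\tau$, preserves $b_1-b_0$. So we may assume $\tau\ge0$.

Let $q$ be the distance from $x$ to $S$. The set $\{\rho\ge1\}$ contains a unit interval that lies within $q+2$ of $x$, while $\mathcal N(x,1)$ gives $S$ mass at most $e^{-q^2/2}$. Hence
$$\pi_1(\rho\ge1)\ge\phi(q+2)e^{q^2/2}\ge e^{-3(1+q)}.$$
Put $4\delta_0=\min\{\Phi(L+1)-\Phi(L),\,\Phi(L)-\Phi(L-1)\}$, and let $q_0$ be a large constant. There are three cases.

- Suppose $\tau\ge3(1+q)/\delta_0$. Convexity of the log moment generating function gives $b_1(\tau)\ge\tau^{-1}\log\int e^{\tau a}d\pi_1\ge\Phi(L+1)-\delta_0-o(1)$.
- Suppose $\tau<3(1+q)/\delta_0$ and $q\ge q_0$. The reweighted $\pi_0$ gives $\{\rho>-1\}$ mass at most $4e^\tau\Phi(1-q)\le\delta_0$. Hence $b_0(\tau)\le\Phi(L-1)+\delta_0+o(1)$.
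- Suppose $q<q_0$. Then $b_1(\tau)\ge b_1(0)\ge\Phi(L)+4\delta_0e^{-3(1+q_0)}-o(1)$.

This proves the claim.

*2.) Extreme signals.* By step 1, $\Gamma=\{v\ge V(x)\}$ and $\tilde\Gamma=\{v\ge\tilde V(x)\}$ for some functions $V$ and $\tilde V$. Let $v$ lie between $V(x)$ and $\tilde V(x)$. Then $|\Lambda-\tilde\Lambda|\ge\beta|V-\tilde V|/C$, and $c$ lies between the two posterior probabilities $\Pi$ and $\tilde\Pi$.

Also, $U$ and $\tilde U$ have opposite signs, and $|U|\ge e^{-\beta|v|-1}|\Pi-c|$, with the same bound for $\tilde U$. Using (1), we get
$$\beta\min\{1,|V-\tilde V|\}\le C|\Pi-\tilde\Pi|\le Ce^{\beta|v|}|U-\tilde U|\le Ce^{|v|}\,[\phi*(|h|+|\Delta|)](x).$$
The left side of (14) is at most $C\min\{1,|V-\tilde V|\}$ times the supremum of $e^{-v^2/4}$ over such $v$ with $|v|>\lambda$. Since $C\beta^{-1}e^{\lambda-\lambda^2/4}\le\beta^{10}$, this proves (14).

*3.) Ordinary signals.* Let $|v|\le\lambda$ and put $f=|h|+\beta\lambda|\Delta|$. By Lemma 2, $C|U(x,v)|$ is at least the smaller of one and the distance from $x$ to the nearest cutoff. Where $\Gamma$ and $\tilde\Gamma$ differ, $|U|\le|U-\tilde U|\le C\,\phi*f$. Within any unit interval $I$, they therefore differ on a set of $x$ of length at most $C\sup_I\phi*f$.

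Insert this bound and (14) into (2), and sum over unit intervals. Since $\sup_{|z|\le1}\phi(u+z)\le C(\phi(u-1)+\phi(u+1))$, we obtain
$$|\Delta|\le C\,\Theta*\big(|h|+\beta\lambda|\Delta|\big),\qquad\Theta(u)=e^{-u^2/4+|u|}.$$
Taking suprema gives the first bound in (15).

For the second bound, let $Y=\sup_ue^{-\gamma|s-u|}|\Delta(u)|$. The supremum and the integral of $\Theta(u)e^{\gamma|u|}$ are both at most $Ce^{(\gamma+1)^2}=\beta^{-0.81-o(1)}$. Hence
$$Y\le\beta^{-0.81-o(1)}\Big(\int e^{-\gamma|s-u|}|h(u)|\,du+\beta\lambda Y\Big).$$
The last term can be absorbed on the left. ∎

**Lemma 6.** *Let $S$ be regular, with consecutive switches $\ell+o(1)$ apart, and let $(0,d)$ be a component of $S^c$. Obtain $\tilde S$ by moving the switch at $d$ to $\tilde d$. Suppose that $r=r_0(d)$ and $\tilde r=r_0(\tilde d)$ lie in $[1/2,2]$. Then*
$$\tilde a(0)-a(0)=m_0\big[4r(1-r)-4\tilde r(1-\tilde r)\big]+o\big(m_0|r-\tilde r|\big).$$
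*For a component of $S$, the same holds with index $1$ and the opposite sign.*

*Proof.* By (11), $\delta:=\tilde d-d$ is $O(|r-\tilde r|/\ell)$. The roles of the two sets are thus symmetric, and we may assume $\delta>0$. Then $h=\mathbf 1_{(d,\tilde d)}$, and (15) gives $\sup|\Delta|\le C\delta$.

Identity (6) holds for the pair of cutoffs at any switch, with $|D|=\phi(L)+o(1)$. Its second term is $O(\beta\lambda\delta)$. At the moved switch, its first term is $(\phi(L)+o(1))\delta$. There, $\mathbf 1_\Gamma-\mathbf 1_{\tilde\Gamma}$ is therefore the indicator of an interval of length $(1+o(1))\delta$ that starts at $d-L+O(\beta^\eta)$. At every other switch the first term is $O(\beta\delta)$, so the cutoff moves by $O(\beta\lambda\delta)$.

Now apply (4). The switches other than $0$ and $d$ lie at least $\ell-o(1)$ from zero and from each other. Together they contribute at most $\beta^{4-o(1)}\cdot\beta\lambda\delta$. By (14), the region $|v|>\lambda$ contributes $O(\beta^{10}\delta)$. With (5), we conclude that
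$$\Delta(0)=\int_d^{\tilde d}\big[(1+o(1))|T_0'(u)|-(1+o(1))|G_0'(u)|\big]\,du+O(\beta^{5-o(1)}\delta).$$
On this interval, up to factors $1+o(1)$,
$$|T_0'|=4m_0\ell r_0^2,\qquad|G_0'|=2m_0\ell r_0,\qquad|r_0'|=\ell r_0/2.$$
Changing variables gives $\Delta(0)=4m_0\int_{\tilde r}^r(2\varrho-1+o(1))\,d\varrho$, which is the claim. The last statement follows from the exchange. ∎

## Appendix D: Proof of Proposition 2

We begin with a criterion for equilibrium.

**Lemma 7.** *Let $S=(-\infty,t_1]\cup[t_2,t_3]\cup\dots\cup[t_{2n},t_{2n+1}]$ be regular, where $n\ge0$. Suppose that its profile satisfies $a(t_i)=\sigma t_i$ for all $i$, and that $\sigma(t_{i+1}-t_i)=o(1)$ for $1\le i\le2n$. Then $a$ is an equilibrium with collapse set $S$.*

*Proof.* Let $t_i$ be the switch nearest to $s$. Then $a(s)-\sigma s=[a(s)-a(t_i)]-\sigma(s-t_i)$. By (13) and the formula for $a'$ in Lemma 2, the bracket has the sign of $\rho(s)$ and size at least $\min\{1,|\rho(s)|\}/C$. On the bounded intervals it dominates the second term. On the two unbounded intervals, both terms have the same sign. ∎

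### D.1 The Threshold Equilibrium

Let $a^*$ be the unique profile for $(-\infty,0]$, and put $\theta^*=a^*(0)$. Neither depends on $\sigma$. The unique profile for $(-\infty,t]$ is $a^*(\cdot-t)$. By continuity, it can be an equilibrium with this collapse set only if $\sigma t=\theta^*$. By Lemma 7, it is one in that case. This proves part 1.

### D.2 Uniqueness

Take any equilibrium, and put $g(s)=a(s)-\sigma s$. The function $g$ is analytic, positive for $s<0$ and negative for $s>1/\sigma$. It thus has finitely many zeros $t_1<\dots<t_N$. If $N=1$, we have the threshold equilibrium. Suppose that $N>1$, and write $d_i=t_{i+1}-t_i$. We show that $\sigma\le(1+o(1))\sigma^*$.

*1.) The attack at the zeros.* Since $S\supset(-\infty,t_1]$, (3) gives $U\ge\Phi(t_1-x)-c-C\beta\lambda$ for $|v|\le\lambda$. Hence $a(t_1)\ge1-c-C\beta\lambda$. In the same way, $S\subset(-\infty,t_N]$ gives $a(t_N)\le1-c+C\beta\lambda$. Because $a(t_i)=\sigma t_i$ increases in $i$,
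$$a(t_i)=1-c+O(\beta\lambda)\quad\text{for all }i.\tag{16}$$

*2.) A long interval is followed by a long interval.* Suppose that $g>0$ on $(t_i-R,t_i)$. We claim that there is $\kappa'>0$, depending only on $c$ and $\kappa$, such that
$$a(t_i+u)=\Phi(L-u)+o(1),\quad a'(t_i+u)=-\phi(L-u)+o(1)\qquad\text{for }|u|\le\kappa'\sqrt\lambda.\tag{17}$$

Translate $t_i$ to zero. For $|v|\le\lambda$, (3) gives $U\ge\Phi(-x)-\Phi(-x-R)-c-C\beta\lambda$. Hence $\Gamma$ contains $[-R/2,L-\beta^\eta]\times[-\lambda,\lambda]$ for a small $\eta$.

Let $\Gamma_0=\{x\le L\}$, and let $\Pr$ be the standard normal law on the plane. Then $\Pr(\Gamma_0\setminus\Gamma)=O(\beta^\eta)$. By (16),
$$\Pr(\Gamma)=H(0,0)=a(0)+O(\beta)=\Pr(\Gamma_0)+O(\beta\lambda).$$
It follows that $\Pr(\Gamma\triangle\Gamma_0)=O(\beta^\eta)$. For $b\in[0,1]$, the Cauchy–Schwarz inequality now gives
$$|H(u,b)-\Phi(L-u)|+|H_s(u,b)+\phi(L-u)|\le C(1+|u|)\,e^{u^2/2}\beta^{\eta/2}.$$
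This is $o(1)$ for $u^2\le\eta\lambda/2$, which proves (17).

If instead $g<0$ on $(t_i-R,t_i)$, the exchange gives (17) with $\Phi(L+u)$ and $+\phi(L+u)$.

*3.) The outer intervals.* Step 2 applies at $t_1$. It shows that $g<0$ on $(t_1,t_1+\kappa'\sqrt\lambda]$. In particular $d_1\ge1$, and so $\sigma\le a(t_2)-a(t_1)=O(\beta\lambda)$.

Step 2 now applies at $t_2$. For a new $\kappa'$ and $0<u\le\kappa'\sqrt\lambda$, it gives $g(t_2+u)\ge\min\{1,u\}/C-\sigma u>0$. Hence $N\ge3$, and step 2 applies at $t_3$.

For some $\kappa$ that depends only on $c$, we conclude that $d_1,d_2\ge R$ and
$$S\cap(-\infty,t_3+R)=(-\infty,t_1]\cup[t_2,t_3].$$
Reflection combined with the exchange gives the corresponding description of $S$ to the right of $t_{N-2}-R$.

*4.) Comparison with a half-line.* Apply Lemma 4 at $t_1$, with $\tilde S=(-\infty,t_1]$ and $d'=\infty$. Apply its reflected and exchanged form at $t_N$, with $\tilde S=(-\infty,t_N]$. Part 1 of the lemma gives
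$$\theta^*-a(t_1)\le(1+o(1))m_0,\qquad a(t_N)-\theta^*\le(1+o(1))m_1.\tag{18}$$
The two left sides have a positive sum, so each is at least $-2(m_0+m_1)$. Part 2 of the lemma then gives $d_1,d_{N-1}\ge(1-o(1))\ell$.

*5.) Comparison with the mirror image.* Let $(\tilde S,\tilde a)$ be the reflection of $(S,a)$ about the midpoint of $[t_1,t_2]$. Then $\tilde S\supset[t_2,\infty)$ and $\tilde a(t_2)=a(t_1)$. The two complements satisfy the hypotheses of Lemma 4 at $t_2$, with $d'=d_1$ and $d=d_2$. Hence
$$\sigma d_1=a(t_2)-a(t_1)\le(1+o(1))m_1.$$
Reflecting about the midpoint of $[t_{N-1},t_N]$, and applying Lemma 4 at $t_{N-1}$, gives
$$\sigma d_{N-1}=a(t_N)-a(t_{N-1})\le(1+o(1))m_0.$$
With step 4, we obtain $\sigma\le(1+o(1))m/\ell=(1+o(1))\sigma^*$. This proves part 2.

### D.3 Multiplicity

Let $n\sigma\le(1-\varepsilon)\sigma^*$. We look for switches $t_1<\dots<t_{2n+1}$ such that
$$a(t_{i+1})-a(t_i)=\sigma d_i,\qquad d_i=t_{i+1}-t_i,\qquad i=1,\dots,2n.\tag{19}$$

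*1.) Coordinates.* Consider the compact convex set
$$\mathcal Z=\Big\{z\in\mathbf R^{2n}:\ \sum_{i\text{ odd}}|z_i|\le1-\tfrac\varepsilon2,\quad\sum_{i\text{ even}}|z_i|\le1-\tfrac\varepsilon2\Big\}.$$
For $z\in\mathcal Z$ and $k=1,\dots,n$, put
$$p_{2k}=z_1+z_3+\dots+z_{2k-1},\qquad p_{2k-1}=z_{2k}+z_{2k+2}+\dots+z_{2n}.$$
Set $p_0=p_{2n+1}=0$. Then $|p_i|\le1-\varepsilon/2$ and $z_i=(-1)^{i+1}(p_{i+1}-p_{i-1})$.

Define $d_i$ by
$$r_j(d_i)=\tfrac12\big(1+\sqrt{1-p_i}\big),$$
with $j=0$ for odd $i$ and $j=1$ for even $i$. Then $r=r_j(d_i)$ lies in $[1/2,2]$ and satisfies $4r(1-r)=p_i$. By (11), $d_i=\ell+o(1)$. Both $r$ and $d_i$ are $C$-Lipschitz functions of $p_i$.

Take $t_1=0$. Let $S$ be the set in Lemma 7 with these lengths, and let $a$ be its profile. Put $\hat m_i=m_1$ for odd $i$ and $\hat m_i=m_0$ for even $i$, and define
$$F_i(z)=\big(a(t_{i+1})-a(t_i)\big)/\hat m_i .$$
By Lemmas 1 and 5, $F$ is continuous. The key estimate is
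$$\sum_{i=1}^{2n}|F_i(z)-z_i|=o(1),\quad\text{uniformly in $n$ and in }z\in\mathcal Z.\tag{20}$$

*2.) The two outer terms.* Compare $S$ with its mirror image, as in step 5 of Section D.2, and use part 3 of Lemma 4. This gives
$$F_1=p_2+o(1)=z_1+o(1),\qquad F_{2n}=p_{2n-1}+o(1)=z_{2n}+o(1).$$

*3.) The inner terms.* Let $1<i<2n$. Let $\tilde S$ be the reflection of $S$ about the midpoint of $[t_i,t_{i+1}]$, so that $\tilde a(t_i)=a(t_{i+1})$. Obtain $\hat S$ from $S$ by moving the single switch $t_{i-1}$ to $t_i-d_{i+1}$. The reflected form of Lemma 6 gives
$$\hat a(t_i)-a(t_i)=\hat m_iz_i+o(\hat m_i|z_i|).\tag{21}$$

It remains to compare $\hat S$ with $\tilde S$. Let $N_i=\min\{i-1,2n-i\}$. For $q\le N_i$, pair the $q$-th switches of the two sets to the left of $t_i$. Do the same to the right of $t_{i+1}$. The first pair on the left coincides. The switches in any other $q$-th pair are separated by
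$$\Big|\sum_{u=1}^q(d_{i+u}-d_{i-u})\Big|\le Cq\sum_{|k-i|<q}|z_k|,$$
since $|d_{k+1}-d_{k-1}|\le C|z_k|$ for $1<k<2n$. Such a pair lies at least $\max\{q,2\}(\ell-o(1))$ from $t_i$.

The two sets differ only between paired switches, and beyond the first unpaired switch on either side. Unpaired switches lie at least $(N_i+1)(\ell-o(1))$ from $t_i$.

We have $\gamma\ell=0.9\sqrt8\,\lambda>2.545\lambda$. For $q\ge2$, the weight in (15) at distance $q(\ell-o(1))$ is therefore at most
$$\beta^{2.54q-0.82}\le\beta^{4.2}\,2^{-q}.$$
It follows that
$$|\tilde a(t_i)-\hat a(t_i)|\le C\beta^{4.2}\Big(\sum_{q=1}^{N_i}q\,2^{-q}\sum_{|k-i|<q}|z_k|+2^{-N_i}\Big).$$

Now sum over $i$. We have $\sum_k|z_k|\le2$, $\sum_qq^22^{-q}<\infty$ and $\sum_i2^{-N_i}\le2$. The total is thus $O(\beta^{4.2})=o(m)$, whatever the value of $n$. Together with (21) and step 2, this proves (20).

*4.) The fixed point.* Define the continuous map
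$$\Psi_i(z)=z_i-F_i(z)+\sigma d_i/\hat m_i .$$
By (20), the sum of $|\Psi_i|$ over the odd indices, and likewise over the even indices, is at most
$$n\sigma\ell/m+o(1)\le1-\varepsilon+o(1).$$
For small $\beta$, $\Psi$ therefore maps $\mathcal Z$ into itself. By Brouwer's theorem it has a fixed point, and a fixed point solves (19).

Finally, translate $S$ and its profile so that $\sigma t_1=a(t_1)$. Translation does not change the values $a(t_i)$, so (19) gives $a(t_i)=\sigma t_i$ for all $i$. Moreover, $\sigma d_i\le m=o(1)$. By Lemma 7 we have an equilibrium, with $\theta_i=\sigma t_i$ and $\theta_{i+1}-\theta_i=\sigma(\ell+o(1))$. This proves part 3. ∎

## Appendix E: Proof of Proposition 3

Inequality (18) holds for every $\sigma$ and every equilibrium other than the threshold equilibrium. Since $a(t_i)=\sigma t_i$, all collapse sets agree outside the interval
$$\big[\theta^*-(1+o(1))m_0,\ \theta^*+(1+o(1))m_1\big].$$
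The upper bound follows from $m_0+m_1\le(1+e^{2|L|\ell})\,\ell\sigma^*$.

For the lower bound, apply part 3 of Proposition 2 with $\varepsilon/2$ in place of $\varepsilon$, and take $n=\lfloor(1-\varepsilon/2)\sigma^*/\sigma_x\rfloor$. Compare this equilibrium with the threshold equilibrium. For each $k=1,\dots,n$, the two outcomes differ on all of $(\theta_{2k-1},\theta_{2k})$ if $\theta^*\ge\theta_{2k}$. Otherwise they differ on all of $[\theta_{2k},\theta_{2k+1}]$. Hence
$$\mathcal D(\sigma_x,\alpha_y)\ge n\sigma_x(\ell-\varepsilon/2).$$
As $\sigma_x\to0$, the right side tends to $(1-\varepsilon/2)(\ell-\varepsilon/2)\sigma^*$, which is at least $(1-\varepsilon)\ell\sigma^*$. ∎
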